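# Continuation trajectories of the normal map for Lipschitz $P_0$ and continuous $P_*$ complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Harker and Pınar (European Journal of Operational Research 116 (1999) 591–606) embedded the normal map of a nonlinear complementarity problem in a homotopy built from a smoothing function and a positive vector $b$. Their theorem on bounded monotone trajectories requires a uniform $P$-function when the smoothing has finite support. This paper studies the same homotopy for every symmetric smoothing density with finite mean. For a continuous $P_*$-function, the trajectory is bounded exactly when the problem is solvable. For solvable continuous $P_*$ problems, and for locally Lipschitz $P_0$ problems with coercive residual, the zeros of the homotopy form a single curve for almost every $b$. Along this curve the homotopy parameter may pause but never reverses. For solvable continuous monotone problems and almost every $b$, the whole curve converges to the solution that minimizes $b^Tx$. Examples show that Lipschitz continuity cannot be relaxed to Hölder continuity, and that convergence can fail for every $b$ in each class $P_*(\kappa)$ with $\kappa>0$.

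*Keywords:* Nonlinear complementarity problem; Normal map; Smoothing; Homotopy; Coarea formula

## 1. Introduction

Let $f:\mathbb R^n_+\to\mathbb R^n$ be continuous. The nonlinear complementarity problem $NCP[f]$ asks for a vector $x$ with
$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0 .$$
Its solutions correspond, through $x=z_+$ and $z=x-f(x)$, to those of the normal map equation (NME)
$$f(z_+)-(-z)_+=0 .$$
Chen, Harker and Pınar [1] replaced the plus function by a smoothing $p$ of Chen and Mangasarian [2]. They obtained the smooth normal map equation (SNME)
$$h(z,u)=(1-u)f(p(z,ua))-p(-z,ua)+ub=0,\qquad 0<u\le1, \tag{1}$$
with fixed vectors $a\ge0$ and $b>0$. Their main result [1, Theorem 2] says that (1) has exactly one solution for each $u$, that these solutions are bounded, and that their limit points as $u\to0$ solve the NME. It needs one of three hypotheses:

- (A1) $a>0$, the smoothing has infinite support, and $f$ is a $P_0$- and $R_0$-function.
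- (A2) $a>0$, the smoothing has infinite support and thin tails, and the problem is monotone and strictly feasible.
- (A3) $f$ is a uniform $P$-function.

Only (A3) covers smoothings of finite support, although these give the smaller Newton systems in [1]. Convergence of the whole trajectory is not asserted under (A1) or (A2).

Earlier work obtains a curve of solutions in two ways. The first is to make each equation uniquely solvable, as in Kojima, Megiddo and Noma [3], Gowda and Tawhid [4], and Zhao and Li [5,6]. The results of Zhao and Li are the closest to ours on boundedness and convergence. Their trajectories are bounded for all solvable $P_*$ problems and converge for solvable monotone problems. Their homotopies, however, contain a Tikhonov regularization term, which (1) lacks.

The second way is to use regular values, as in [7] and [1, Theorem 1], or to smooth the whole mapping first [8]. Regular value arguments need smoothness. Alberti, Bianchini and Crippa [9] showed that, for $n\ge2$, even a $C^1$ mapping from $\mathbb R^{n+1}$ to $\mathbb R^n$ can have branching level sets for a set of values of positive measure. For $n=1$ this cannot happen [9,10].

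This paper treats (1) when neither uniqueness nor smoothness is available. The central result is that branching does not occur, for almost every $b$, when $f$ is a locally Lipschitz $P_0$-function or a continuous $P_*$-function. This holds from $u=1$ down to the first value of $u$ at which the solution set is empty or unbounded. Section 2 collects estimates for $p$. Section 3 proves the curve theorem and the boundedness results, and combines them in Theorem 2, which contains the three cases above. Section 4 shows by examples where that theorem cannot be strengthened.

Vector inequalities and minima are taken componentwise, and $\mathbf 1$ is the vector of ones. The norm is Euclidean, and $B_r$ is the closed ball of radius $r$ about the origin. We write $\mathcal H^1$ for one-dimensional Hausdorff measure. For two points under comparison, $\Delta x=x-x'$, $\Delta f=f(x)-f(x')$, and so on.

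## 2. Estimates for the smoothing function

Throughout, $\xi$ is a random variable with a symmetric density $d$ and $E|\xi|<\infty$. No other condition is placed on $d$. The associated smoothing function is
$$p(z,v)=E(z-v\xi)_+,\qquad z\in\mathbb R,\ v\ge0 .$$
For $v>0$ this is the double integral of $d(\cdot/v)/v$ used in [1,2], and $p(z,0)=z_+$. We say that $d$ has *finite support* if $|\xi|\le s$ almost surely for some $s<\infty$, and *infinite support* otherwise.

**Proposition 1.** *Write $x=p(z,v)$ and $y=p(-z,v)$.*

1. *The function $p$ is Lipschitz, it is convex and nondecreasing in $z$, and $x-y=z$. For fixed $v$ it takes each positive value exactly once. It is strictly increasing in $z$ if $v>0$ and $d$ has infinite support.*
2. *We have $\min\{x,y\}\le v\,p(0,1)$. For each $\eta>0$ there is a constant $C_\eta$ such that*
$$xy\le\eta v(x+y)+C_\eta v^2 .$$
3. *For each compact $K\subset\mathbb R\times(0,\infty)$ there is a constant $C$ such that any two points of $K$ satisfy*
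$$\Delta x\,\Delta y\le C|\Delta x|\,|\Delta v| .$$

**Proof.** The Lipschitz constants in $z$ and $v$ are at most $1$ and $m=E|\xi|$. Convexity and monotonicity are clear, and symmetry gives $x-y=E(z-v\xi)=z$. Also $p(z,v)\ge z$, and $p(z,v)\to0$ as $z\to-\infty$. By convexity, $p(\cdot,v)$ is strictly increasing wherever it is positive. For infinite support and $v>0$ it is positive everywhere. This proves Result (1).

Result (2) is trivial for $v=0$. For $v>0$, the smaller of $x,y$ is $vp(-|z|/v,1)$ and the larger is $vp(|z|/v,1)$. This gives the first bound. Choose $r>0$ with $p(-r,1)\le\eta$. If $|z|\ge rv$, then $xy\le\eta v(x+y)$. Otherwise $xy\le p(0,1)p(r,1)v^2$.

For Result (3) we may assume $x>x'$. We claim that $z\ge z'-c|\Delta v|$ for a constant $c$. For finite support take $c=s$, since $z<z'-s|\Delta v|$ would give $z-v\xi\le z'-v'\xi$ almost surely, and hence $x\le x'$. For infinite support, $\partial p/\partial z=\Pr(v\xi<z)$ has a lower bound $\mu>0$ on a rectangle containing $K$. If $z<z'$, then
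$$0<x-x'\le-\mu(z'-z)+m|\Delta v|,$$
so $c=m/\mu$ works. In both cases
$$y\le p(-z'+c|\Delta v|,v)\le y'+(c+m)|\Delta v| . \qquad\square$$

## 3. Trajectories of the complementarity problem

This section first describes the solutions of (1) for fixed $u$. It then shows how they fit together into a curve, and finally examines that curve as $u\to0$.

The mapping $f$ is always continuous. It is a *$P_0$-function* if, whenever $x\ne x'$, some index $i$ has $\Delta x_i\ne0$ and $\Delta x_i\Delta f_i\ge0$. It is a *$P$-function* if the last inequality can always be taken strict. For $\kappa\ge0$, it is a *$P_*(\kappa)$-function* (see [11,5]) if
$$\sum_i\Delta x_i\Delta f_i+4\kappa\sum_i(\Delta x_i\Delta f_i)_+\ge0\qquad\text{for all }x,x'\ge0 .$$
A *$P_*$-function* is a $P_*(\kappa)$-function for some $\kappa$. Every $P_*$-function is a $P_0$-function, and $\kappa=0$ gives the monotone functions. For nonnegative numbers $c,\rho_i,\sigma_i$, the definition gives at once
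$$c\,\Delta x_i\Delta f_i\le\rho_i-\sigma_i\ \text{ for all }i\quad\Longrightarrow\quad\sum_i\sigma_i\le(1+4\kappa)\sum_i\rho_i . \tag{2}$$

### 3.1. Solution sets of the SNME

To a pair $(z,u)$ we attach the vectors $x,y\ge0$ with $x_i=p(z_i,ua_i)$ and $y_i=p(-z_i,ua_i)$. Then $z=x-y$, and (1) reads
$$y=(1-u)f(x)+ub . \tag{3}$$
Let $S\subset\mathbb R^n\times(0,1]$ be the solution set of (1), and let $S_u=\{z:(z,u)\in S\}$. By Proposition 1, $S_1$ is a single point $z^1$. Let $T$ be the connected component of $S$ containing $(z^1,1)$. In the proofs we also use
$$h_\epsilon(z,u)=h(z,u)+\epsilon x,\qquad\epsilon\ge0 .$$

The uniqueness condition of [1] is:

- (U) Either $a>0$ and $d$ has infinite support, or $f$ is a $P$-function.

The next argument is that of [1, Propositions 4 and 5].

**Proposition 2.** *Let $f$ be a $P_0$-function and $0<u\le1$. Then $h_\epsilon(\cdot,u)$ is injective for every $\epsilon>0$. Under (U), $S_u$ has at most one point.*

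**Proof.** Two points with the same image satisfy $\Delta y=(1-u)\Delta f+\epsilon\Delta x$. If $\Delta x=0$, then $\Delta y=0$ and so $\Delta z=0$. Otherwise some index with $\Delta x_i\ne0$ satisfies
$$\epsilon(\Delta x_i)^2\le\Delta x_i\Delta y_i\le0,$$
by the $P_0$-property and the monotonicity of $p$. This is impossible for $\epsilon>0$. For $\epsilon=0$ and $u<1$, condition (U) makes one of the two inequalities strict. $\square$

Thus $h(\cdot,u)$ is a limit of injective mappings. The rest of this subsection adapts known arguments for such limits, due to Browder and Gupta [12] and Gowda and Sznajder [13].

**Lemma 1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and injective, let $U$ be bounded and open, and let $\delta>0$. Suppose that $\|F\|>\delta$ on $\partial U$ and $\|F\|\le\delta$ somewhere in $U$. Then $F^{-1}(B_\delta)\subset U$, and $F$ maps this set homeomorphically onto $B_\delta$.*

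**Proof.** The set $B_\delta\cap F(U)=B_\delta\cap F(\overline U)$ is nonempty and closed. It is open in $B_\delta$ by invariance of domain, so it equals $B_\delta$. Injectivity and compactness give the result. $\square$

**Proposition 3.** *Let $f$ be a $P_0$-function, and fix $b>0$. Let $\bar S$ be the solution set of (1) at $(u,a)=(\bar u,\bar a)$. Suppose that a bounded open set $U$ meets $\bar S$, while $\partial U$ does not.*

1. *For all $(u,a,\epsilon)\in(0,1]\times\mathbb R^n_+\times\mathbb R_+$ near $(\bar u,\bar a,0)$, the zero set of $h_\epsilon(\cdot,u)$ is nonempty and contained in $U$.*
2. *There is a set $D$, homeomorphic to a closed ball, with $\bar S\subset D\subset U$.*

**Proof.** Let $\bar h$ be the mapping at $(\bar u,\bar a,0)$, and choose $\delta>0$ with $\|\bar h\|>2\delta$ on $\partial U$. For nearby parameters, $\|h_\epsilon(\cdot,u)-\bar h\|\le\delta$ on $\overline U$. When $\epsilon>0$, Lemma 1 applies and gives Result (1).

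Letting $\epsilon\downarrow0$ produces a zero of $h(\cdot,u)$. Every zero $z$ of $h(\cdot,u)$ satisfies $\|h_\epsilon(z,u)\|\le\delta$ for small $\epsilon>0$, and so lies in $U$. This proves Result (1) for $\epsilon=0$.

For Result (2), take $D=h_\epsilon(\cdot,\bar u)^{-1}(B_\delta)$ with $a=\bar a$ and $\epsilon>0$ small. $\square$

Define
$$u_*=\inf\{u'\in(0,1]: S_u\text{ is nonempty and bounded for all }u\in[u',1]\},$$
and let $S^*=S\cap\{u>u_*\}$.

**Proposition 4.** *Let $f$ be a $P_0$-function, and fix $b>0$.*

1. *Let $\Lambda$ be a connected set of pairs $(u,a)$ at each of which (1) has a nonempty bounded solution set. Then the solutions $(z,u,a)$ with $(u,a)\in\Lambda$ form a connected set. This set is compact if $\Lambda$ is compact.*
2. *We have $u_*<1$ and $S^*\subset T$. If $u_*>0$, then $T\cap\{u\ge u_*\}$ is unbounded.*

**Proof.** A nonempty bounded solution set is compact. By Proposition 3(2), each of its neighborhoods contains a connected set containing it. It is therefore connected. By Proposition 3(1), these sets are locally uniformly bounded over $\Lambda$, which gives the compactness assertion. Suppose that their union were split into two nonempty relatively closed parts. Each solution set would lie in one part, and local boundedness would then split $\Lambda$ into two nonempty relatively closed parts. This proves Result (1).

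Proposition 3 at $u=1$ gives $u_*<1$, and Result (1) gives $S^*\subset T$. Suppose that $u_*>0$ and $T\cap\{u\ge u_*\}$ is bounded. Taking a limit gives a point $(\bar z,u_*)\in T$, and the component of $\bar z$ in $S_{u_*}$ is compact. A compact component of a locally compact Hausdorff space lies in a compact open subset of that space. Hence $\bar z$ has a bounded open neighborhood whose boundary misses $S_{u_*}$. By Proposition 3, $S_u$ is nonempty and bounded for all $u$ near $u_*$. This contradicts the definition of $u_*$. $\square$

### 3.2. Existence of a solution curve without differentiability

We call a subset of $S$ a *weakly monotone trajectory* if it is the image of $(0,1]$ under a homeomorphism $t\mapsto(z(t),u(t))$ with $u(t)$ nondecreasing. If $u(t)$ is strictly increasing, the trajectory is *monotone* in the sense of [1].

Put
$$g(z,u)=\frac{y-(1-u)f(x)}{u}.$$
Then (1) says $g=b$, and $h_\epsilon=0$ says $g-\epsilon x/u=b$. We first find coordinates in which these mappings are Lipschitz. In the $P_*$ case the coordinates are a variant of Minty's parametrization of a monotone graph [14].

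**Lemma 2.** *Let $f$ be a locally Lipschitz $P_0$-function or a $P_*$-function. There is a homeomorphism $\Theta(z,u)=(w,u)$, independent of $b$, from $\mathbb R^n\times(0,1)$ onto an open set $\Omega\subset\mathbb R^{n+1}$, such that $x$ and $g$ are locally Lipschitz functions of $(w,u)$.*

**Proof.** If $f$ is locally Lipschitz, take $w=z$. If $f$ is a $P_*(\kappa)$-function, take
$$w=x+(1-u)f(x)-y=h_1(z,u)-ub .$$
By Proposition 2 and invariance of domain, $\Theta$ is a homeomorphism onto an open set. For two points in a compact subset of $\mathbb R^n\times(0,1)$,
$$(1-u)\Delta f=\Delta w-\Delta x+\Delta y+\Delta u\,f(x').$$
Use Proposition 1(3) when $a_i>0$, and $\Delta x_i\Delta y_i\le0$ when $a_i=0$. This gives
$$(1-u)\Delta x_i\Delta f_i\le|\Delta x_i|\,(|\Delta w_i|+C|\Delta u|)-(\Delta x_i)^2,$$
where $C$ depends on the compact set. By (2) and the Cauchy–Schwarz inequality,
$$\|\Delta x\|\le(1+4\kappa)\left(\|\Delta w\|+C\sqrt n\,|\Delta u|\right).$$
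Finally, $g=(x-w)/u$. $\square$

The next lemma rules out loops at a fixed value of $u$.

**Lemma 3.** *In the setting of Lemma 2, let $u_*<u<1$ and $K=\Theta(S_u\times\{u\})$. If $\mathcal H^1(K)<\infty$, then $K$ contains no simple closed curve.*

**Proof.** Suppose that $\theta_0$ is a homeomorphism from a set $\Gamma\subset K$ onto the unit circle. Choose a polynomial mapping $\theta:\mathbb R^{n+1}\to\mathbb R^2$ with $\|\theta-\theta_0\|<1/4$ on $\Gamma$. The set $\theta(K)$ has area zero, so it misses some point $q$ with $\|q\|<1/4$. The loop $\theta|_\Gamma$ has winding number $\pm1$ about $q$.

The open set $\{z:\theta(\Theta(z,u))\ne q\}$ contains $S_u$. By Proposition 3(2), it contains a topological ball $D\supset S_u$. Contracting $\Gamma$ within $\Theta(D\times\{u\})$ shows that the winding number is zero, a contradiction. $\square$

We use the coarea formula [15, Section 3.4] in the following form. Let $G:\Omega\to\mathbb R^n$ be locally Lipschitz, let $A\subset\Omega$ be measurable, and let $\varphi\ge0$ be continuous. Then
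$$\int_A\varphi(G)\,JG=\int_{\mathbb R^n}\varphi(b)\,\mathcal H^1(A\cap G^{-1}(b))\,db, \tag{4}$$
where $JG=\det(\nabla G\,\nabla G^T)^{1/2}$ is defined almost everywhere. The use of (4) in place of Sard's theorem follows [9]. To exclude branching, we compare the length of the level set with the lengths of the regularized curves.

**Theorem 1.** *Let $a\ge0$, and let $f$ be a locally Lipschitz $P_0$-function or a continuous $P_*$-function. For almost every $b>0$, the set $S^*$ is a weakly monotone trajectory, and $S_u$ is a single point for all but countably many $u\in(u_*,1]$. Moreover, $x(t)$ has finite length on compact subintervals of $(0,1)$.*

**Proof.** We regard $x$, $g$ and $g_k=g-x/(ku)$, $k=1,2,\dots$, as functions on $\Omega$.

*Step 1: choice of $b$.* Let $N$ consist of the points of $\Omega$ at which $g$ is not differentiable, or $Jg=0$, or $u$ is rational. Since $\int_NJg=0$, formula (4) shows that almost every $b$ satisfies
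$$\mathcal H^1(N\cap g^{-1}(b))=0 . \tag{5}$$
For rational numbers $0<\alpha<\beta<1$ and a positive integer $R$, put
$$Q=\Theta(B_R\times[\alpha,\beta]),\qquad \ell(b)=\mathcal H^1(Q\cap g^{-1}(b)),\qquad \ell_k(b)=\mathcal H^1(Q\cap g_k^{-1}(b)).$$
By (4), $\ell$ is integrable. On $Q$, we have $g_k\to g$ uniformly, and $Jg_k\to Jg$ boundedly almost everywhere. Hence, for continuous $\varphi\ge0$ with compact support, Fatou's lemma and (4) give
$$\int\varphi\,\liminf_k\ell_k\le\lim_k\int_Q\varphi(g_k)Jg_k=\int_Q\varphi(g)Jg=\int\varphi\,\ell .$$
Since $\varphi$ is arbitrary, almost every $b$ satisfies
$$\liminf_k\ell_k(b)\le\ell(b)<\infty . \tag{6}$$
Fix $b>0$ satisfying (5), and satisfying (6) for each of the countably many sets $Q$.

*Step 2: a limit curve.* Take rational numbers $u_*<\alpha<\beta<1$, and let
$$Z=\Theta(S\cap\{\alpha\le u\le\beta\}).$$
This set is compact and connected by Proposition 4. By Proposition 3(1) and a finite covering of $[\alpha,\beta]$, there is an integer $R$ with the following property. For all $u\in[\alpha,\beta]$ and all small $\epsilon\ge0$, the mapping $h_\epsilon(\cdot,u)$ has zeros, and all of them have norm less than $R$.

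With this $R$ we have $Z=Q\cap g^{-1}(b)$. For large $k$, the zero of $h_{1/k}(\cdot,u)$ is unique and bounded, so it is continuous in $u$. Thus $Q\cap g_k^{-1}(b)$ is a simple arc, and its length is $\ell_k(b)$.

By (6), we may pass to a subsequence of finite lengths with $\ell_k(b)\to L\le\mathcal H^1(Z)<\infty$. Parametrize these arcs on $[0,1]$ with constant speed and with $u$ increasing. By the Arzelà–Ascoli theorem, a further subsequence converges uniformly to an $L$-Lipschitz curve $\gamma:[0,1]\to Z$. Along $\gamma$, the coordinate $u$ is nondecreasing from $\alpha$ to $\beta$. In particular $L>0$.

*Step 3: $\gamma$ covers $Z$.* Let $\zeta\in Z\setminus N$. Then $\zeta$ is interior to $Q$. Choose an $n$-dimensional subspace $E$ on which the restriction $A$ of $\nabla g(\zeta)$ is invertible. For small $r>0$,
$$\|e-A^{-1}(g(\zeta+e)-b)\|\le r/2\qquad\text{for }e\in E\cap B_r .$$
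For all large $k$, the mapping $e\mapsto e-A^{-1}(g_k(\zeta+e)-b)$ therefore sends $E\cap B_r$ into itself. Brouwer's theorem gives a point of $Q\cap g_k^{-1}(b)$ within distance $r$ of $\zeta$. It follows that $\zeta\in\gamma([0,1])$.

Since $Z$ is connected and has more than one point, each nonempty relatively open subset of $Z$ has positive $\mathcal H^1$-measure. By (5), $Z\setminus N$ is dense in $Z$. Hence $\gamma([0,1])=Z$.

*Step 4: $\gamma$ is injective.* We now have $\mathcal H^1(\gamma([0,1]))\ge L$, whereas $\mathcal H^1(\gamma(I))\le L|I|$ for every interval $I\subset[0,1]$. By subadditivity, equality holds for every $I$. Thus $\gamma$ is constant on no nondegenerate interval, and the images of adjacent intervals overlap in an $\mathcal H^1$-null set.

Suppose that $\gamma(t_1)=\gamma(t_3)$ with $t_1<t_3$. Then $u$ is constant on $\gamma([t_1,t_3])$. Choose $t_2\in(t_1,t_3)$ with $\gamma(t_2)\ne\gamma(t_1)$. Each of the sets $\gamma([t_1,t_2])$ and $\gamma([t_2,t_3])$ contains a simple arc joining these two points. The two arcs overlap in a null set, so they are distinct. Their union then contains a simple closed curve, contrary to Lemma 3. Hence $\gamma$ is a homeomorphism onto $Z$.

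*Step 5: joining the arcs.* For rational $u\in(u_*,1)$, the set $\Theta(S_u\times\{u\})$ is connected, and it is null by (5). It is therefore a point. Choose increasing rational numbers $\alpha_j$, $j\in\mathbb Z$, with limits $u_*$ and $1$. The arcs over consecutive intervals $[\alpha_j,\alpha_{j+1}]$ meet only at a common endpoint.

These arcs form a locally finite family in $\{u_*<u<1\}$. Joining them and applying $\Theta^{-1}$ gives a homeomorphism from $(0,1)$ onto $S^*\cap\{u<1\}$. By Proposition 3(1), $S_u$ shrinks to $z^1$ as $u\to1$, so the homeomorphism extends to $t=1$.

The sets $S_u$ with more than one point correspond to disjoint nondegenerate intervals of $t$, so there are at most countably many. The length assertion holds because $x$ is Lipschitz on each $Q$. $\square$

### 3.3. Bounds on the solution set

We use two conditions:

- (B1) $f$ is a $P_0$-function, and $\|\min\{x,f(x)\}\|\to\infty$ as $\|x\|\to\infty$ in $\mathbb R^n_+$.
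- (B2) $f$ is a $P_*$-function, and $NCP[f]$ has a solution.

**Proposition 5.** *Under (B1), $S$ is bounded and $u_*=0$ for all $a\ge0$ and $b>0$.*

**Proof.** By Proposition 3, $S\cap\{u\ge u_1\}$ is bounded for some $u_1<1$. For $u\le u_1$, Eq. (3) and Proposition 1(2) give
$$-\frac{b_i}{1-u_1}\le\min\{x_i,f_i(x)\}\le\frac{\min\{x_i,y_i\}}{1-u_1}\le\frac{a_ip(0,1)}{1-u_1}.$$
Thus $x$ is bounded. So are $y$, by (3), and $z=x-y$. Proposition 4(2) gives $u_*=0$. $\square$

Under (B2), the term $ub$ takes the place of strict feasibility. A second homotopy, in the vector $a$, removes the need for a tail condition on $d$.

**Proposition 6.** *Let $f$ be a $P_*(\kappa)$-function, and let $x^*$ solve $NCP[f]$. For all $a\ge0$ and $b>0$, the set $S$ is bounded, $u_*=0$, and*
$$\limsup_{u\to0}\ \max_{z\in S_u}b^Tx\le(1+4\kappa)\,b^Tx^* . \tag{7}$$

**Proof.** Consider (1) with $a$ replaced by $\lambda a$, where $0\le\lambda\le1$. With $\hat a=\max_ia_i$, Proposition 1(2) gives
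$$x^Ty\le\eta u\hat a\,\mathbf 1^T(x+y)+nC_\eta u^2\hat a^2 . \tag{8}$$
Suppose that $\tilde x\ge0$ and $\tilde y=(1-u)f(\tilde x)+ub\ge0$. At a solution of (3),
$$(1-u)(x_i-\tilde x_i)(f_i(x)-f_i(\tilde x))=(x_iy_i+\tilde x_i\tilde y_i)-(\tilde y_ix_i+\tilde x_iy_i).$$
By (2),
$$\tilde y^Tx+\tilde x^Ty\le(1+4\kappa)(x^Ty+\tilde x^T\tilde y). \tag{9}$$

First fix $u_0\in(0,1)$. Take $\tilde x=x^*+\delta\mathbf 1$, with $\delta>0$ so small that $f(\tilde x)\ge-u_0b/2$. For $u\ge u_0$, the vector $\tilde y$ is bounded and $\tilde y\ge u_0b/2$. Insert (8) into (9), with $\eta$ small enough to absorb the term $\mathbf 1^T(x+y)$ on the left. This bounds $x$ and $y$ for $u\ge u_0$. Since $u_0$ is arbitrary, Proposition 4(2) shows that $u_*=0$ for every $\lambda$.

Next take $\tilde x=x^*$. Then $\tilde y\ge ub$ and $\tilde x^T\tilde y=ub^Tx^*$, so
$$b^Tx\le(1+4\kappa)\left(b^Tx^*+x^Ty/u\right). \tag{10}$$
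Let $R>(1+4\kappa)b^Tx^*$. At solutions with $b^Tx=R$, both $x$ and, by (3), $y$ are bounded independently of $u$ and $\lambda$. Since $\eta$ in (8) is arbitrary, $x^Ty/u\to0$ uniformly at these solutions as $u\to0$. By (10), there is $u_R>0$ such that no solution with $u\le u_R$ has $b^Tx=R$.

The solutions with $0<u\le u_R$ and $0\le\lambda\le1$ form a connected set by Proposition 4(1). At $\lambda=0$ we have $x^Ty=0$, so (10) gives $b^Tx<R$. Hence $b^Tx<R$ on the whole set, and in particular at $\lambda=1$. This proves (7). Together with (3) and the bound for $u\ge u_R$, it shows that $S$ is bounded. $\square$

### 3.4. Monotonicity and convergence of the trajectory

We can now state the main result.

**Theorem 2.** *Let $f$ be continuous, let $d$ be any symmetric density with finite mean, and let $a\ge0$. Suppose that (B1) or (B2) holds.*

1. *For every $b>0$, each $S_u$ with $0<u\le1$ is nonempty, compact and connected. The set $S$ is bounded and equals $T$. Every limit point of solutions as $u\to0$ solves the NME.*
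2. *If (U) holds, then $T$ is a monotone trajectory for every $b>0$.*
3. *Under (B2), or under (B1) with $f$ locally Lipschitz, $T$ is a weakly monotone trajectory for almost every $b>0$. For such $b$, the SNME has a unique solution for all but countably many $u$.*
4. *Let $f$ be monotone. For almost every $b>0$, the function $b^Tx$ has a unique minimizer $x^b$ over the solutions of $NCP[f]$. For each such $b$, the whole of $T$ converges to $x^b-f(x^b)$ as $u\to0$.*

*Conversely, if $f$ is a $P_0$-function and $NCP[f]$ has no solution, then $T$ is unbounded for every $b>0$. In particular, for a $P_*$-function, $T$ is bounded if and only if $NCP[f]$ is solvable.*

**Proof.** Result (1) follows from Propositions 4–6 and the continuity of $h$ at $u=0$. Under (U), Proposition 2 makes each $S_u$ a single point. This point is continuous in $u$ because its graph is bounded and closed in $\mathbb R^n\times(0,1]$. This proves Result (2). Result (3) is Theorem 1 with $u_*=0$.

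For Result (4), let $X$ be the solution set of $NCP[f]$. It is nonempty by Result (1), and it is a closed subset of $\mathbb R^n_+$. For $b>0$ the minimum
$$\mu(b)=\min_{x\in X}b^Tx$$
is therefore attained. The function $\mu$ is finite and concave, so it is differentiable almost everywhere. Every minimizer is a supergradient of $\mu$ at $b$. Hence the minimizer is unique for almost every $b$.

Fix such a $b$, and let $\bar z$ be a limit point of $T$ as $u\to0$. Then $\bar x=\bar z_+$ lies in $X$, and $\bar z=\bar x-f(\bar x)$. Inequality (7) with $\kappa=0$ and $x^*=x^b$ forces $\bar x=x^b$. Since $T$ is bounded, it converges.

Finally, if $f$ is a $P_0$-function and $T$ is bounded, then $u_*=0$ by Proposition 4(2). A limit point as $u\to0$ then solves the NME. $\square$

Results (1) and (2) already cover (A1)–(A3), since each of these implies (U) and one of (B1), (B2):

- Under (A1), suppose that $\min\{x^k,f(x^k)\}$ is bounded while $\|x^k\|\to\infty$. Then $f(x^k)$ is bounded below. The $R_0$-property of [1] gives an index $j$ with $x_j^k\to\infty$ and $f_j(x^k)\to\infty$, a contradiction. So (B1) holds.
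- Under (A2), the problem is monotone and has a solution by [1, Theorem 2]. So (B2) holds.
- Under (A3), $f$ is a $P$-function and an $R_0$-function [16]. So (B1) holds.

## 4. Limits of the main theorem

In Examples 1–3, $d$ has finite support and $sa_i\le1$ for all $i$. We write $\tau=u/(1-u)$. A point $z\ge\mathbf 1$ then has $x=z$ and $y=0$, so it belongs to $S_u$ exactly when
$$f(z)=-\tau b . \tag{11}$$
Let $\phi(r)=(r-2)_+-(1-r)_+$. This function is nondecreasing and vanishes on $[1,2]$.

**Example 1.** *The word "weakly" cannot be dropped from Result (3).* Take $n=1$ and $f=\phi-1$, which is Lipschitz and satisfies (B1) and (B2). For every $b>0$, Eq. (11) shows that $S_u\supset[1,2]$ when $\tau=1/b$.

**Example 2.** *Lipschitz continuity in Result (3) cannot be replaced by Hölder continuity with any exponent below one.* For an integer $m\ge2$, put
$$(v_0,\dots,v_{m+2})=(0,1,0,1,2,\dots,m)/m .$$
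The contraction principle gives a continuous $V:[0,1]\to[0,1]$ with $V(0)=0$, $V(1)=1$ and
$$V\!\left(\frac{j+r}{m+2}\right)=v_j+(v_{j+1}-v_j)V(r),\qquad 0\le r\le1,\quad j=0,\dots,m+1 .$$
Each interval of the grid of mesh $(m+2)^{-k}$ is mapped onto an interval of the grid of mesh $m^{-k}$. Hence $V$ is Hölder continuous with exponent $\log m/\log(m+2)$, which tends to one as $m\to\infty$.

At each subdivision, two increasing pieces cover the lowest subinterval, and one increasing piece covers each of the others. Let $\lambda\in(0,1)$ be irrational. Each zero digit in its base-$m$ expansion doubles the number of increasing pieces on which $\lambda$ is attained. Thus $V^{-1}(\lambda)$ is infinite for almost every $\lambda\in(0,1)$.

Let $W(r)=rV(r)$ on $[0,1]$, with $W=0$ to the left and $W=1$ to the right. Define
$$f(x)=\big(x_1-3,\ \phi(x_2)-W(3-x_1)\big).$$
This is a $P_0$-function: use the first index if $\Delta x_1\ne0$, and the second otherwise. It satisfies (B1) because $W$ is bounded. Hence $S=T$.

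Let $\lambda=b_2/b_1<1$. By (11), each $r\in V^{-1}(\lambda)$ gives a unit segment $\{3-r\}\times[1,2]\subset S_u$ at $\tau=r/b_1$. For almost every $b$ with $b_2<b_1$, a compact part of $T$ thus contains infinitely many disjoint unit segments. By uniform continuity, $T$ cannot be homeomorphic to $(0,1]$.

**Example 3.** *Convergence in Result (4) can fail for an exceptional $b$.* The oscillation used here is in the spirit of the central paths in [17]. On $\mathbb R^2_+$, put $\sigma=x_1+x_2$, $\eta=x_1-x_2$ and $r=(4-\sigma)_+$. Let
$$F=-2000r,\qquad G=r^4(\eta-\sin(1/r)),\qquad f=(F+G,\,F-G),$$
with $G=0$ when $r=0$. Then $\Delta x^T\Delta f=\Delta\sigma\,\Delta F+\Delta\eta\,\Delta G$.

For $\sigma<4$ we have $|\eta|\le4$ and $r\le4$, so
$$F_\sigma=2000,\qquad F_\eta=0,\qquad G_\eta=r^4,\qquad|G_\sigma|\le81r^2 .$$
Since $81^2<4\cdot2000$, the Jacobian is positive semidefinite there. For $\sigma\ge4$ we have $f=0$. Thus $f$ is continuous and monotone, and the problem is solvable.

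For $b=\mathbf 1$ and small $u$, Eq. (11) holds at the point with $r=\tau/2000$ and $\eta=\sin(1/r)$. This point lies in $\{z\ge\mathbf 1\}$ and has no limit as $u\to0$.

**Example 4.** *For each $\kappa>0$ there is a solvable $C^\infty$ problem of class $P_*(\kappa)$ for which $T$ fails to converge, whatever $d$, $a\ge0$ and $b>0$ are chosen.* Let
$$c(x)=e^{-x_1}+e^{-x_2}-1 .$$
Put $M=e^{-1/c}\nabla c$ where $c>0$, and $M=0$ elsewhere. This is the gradient of a nondecreasing convex function of the convex function $c$, so $M$ is monotone.

Choose $\delta\in(0,1/2)$ with $(1+2\delta)/(1-2\delta)=1+4\kappa$. Let $\theta(r)=r(1+\delta\sin\log|r|)$, with $\theta(0)=0$, and define $f=(M_1,\theta(M_2))$. The difference quotients of $\theta$ lie in $[1-2\delta,1+2\delta]$. Therefore
$$\begin{aligned}\sum_i(-\Delta x_i\Delta f_i)_+&\le(1+2\delta)\sum_i(-\Delta x_i\Delta M_i)_+\\&\le(1+2\delta)\sum_i(\Delta x_i\Delta M_i)_+\le(1+4\kappa)\sum_i(\Delta x_i\Delta f_i)_+ ,\end{aligned}$$
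which is the $P_*(\kappa)$ inequality.

Where $c>0$, put $\omega=1/c+x_2$. There
$$f=-e^{-1/c}\big(e^{-x_1},\ e^{-x_2}(1-\delta\sin\omega)\big).$$
Thus $f$ is $C^\infty$. The solution set is $\{c\le0\}$, which is nonempty and lies in the open orthant.

Suppose that $T$ converges to $\bar z$ as $u\to0$. Then $\bar z>0$ and $c(\bar z)\le0$. It follows that $y=o(u)$, since $y_i=ua_i\,p(-z_i/(ua_i),1)$ when $a_i>0$, and eventually $y_i=0$ when $a_i=0$. By (3), $f(x)<0$ for small $u$, so $c(x)$ is positive and tends to zero. Moreover,
$$e^{x_1-x_2}(1-\delta\sin\omega)=\frac{y_2-ub_2}{y_1-ub_1}\longrightarrow\frac{b_2}{b_1}.$$
Hence $\sin\omega$ converges. However, for each small $u_0$, the function $\omega$ is continuous and unbounded on $T\cap\{u\le u_0\}$, which is connected by Proposition 4(1). So $\sin\omega$ takes both values $\pm1$ on each of these sets, a contradiction.

## 5. Summary and open questions

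The homotopy (1) needs no added regularization to handle solvable continuous $P_*$ problems. Its zero set is bounded for every $b>0$, and for almost every $b$ it is a single curve with no reversal in $u$. The same holds for locally Lipschitz functions satisfying (B1). These results include smoothings of finite support and the unsmoothed case $a=0$. For solvable monotone problems, the curve converges for almost every $b$, and Example 4 shows that this does not extend to any $\kappa>0$.

The results concern the exact trajectory and give no iteration bound. By Example 1, the solution may move a fixed distance while $u$ stays constant. The design of a predictor that crosses such pieces efficiently, while keeping the reduced Newton systems of [1], remains to be studied.
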